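# Identifying Piecewise-Linear Gaussian Causal DAG Fields without Spatial Coordinates: Rank Five Suffices and Rank Four Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The SpaDAG model of Back and Choi (2026) places a linear Gaussian causal DAG at each location of a triangulated tissue, with piecewise-linear coefficients and spatially constant error variances. Its identifiability theorem uses the location of every expression profile. We ask what remains when the tissue is dissociated and only the pooled distribution of expression is observed. The triangulation and the density of the locations are both unknown.

Suppose that the derivative of the precision matrix has rank at least five in every spatial direction at almost every location, and that on one sampled triangle no edge has a constant coefficient. We prove that, within the SpaDAG class, the pooled distribution then determines the error variances and the joint distribution of the local DAGs, coefficients, and baselines. Five cannot be replaced by four. Among models with positive location densities and nodal parameters in general position, the triangulation is also determined, up to moving its vertices. Under the SpaDAG prior, the rank and nonconstancy conditions hold almost surely on any triangle with two vertices that each carry four disjoint active edges.

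## 1 Introduction

**Scientific background.** Single-cell sequencing usually begins by dissociating the tissue. If gene regulation varies with position, the resulting sample mixes a continuum of regulatory networks and carries no labels. Spatial transcriptomics avoids this by recording positions. Methods that reconstruct positions after dissociation rely on reference maps or on the similarity of neighboring expression profiles (Nitzan et al., 2019).

**Motivating question: what survives dissociation?** Back and Choi (2026) introduce SpaDAG, in which edges can appear, disappear, and reverse across a triangulated tissue. They prove that the distributions of expression given location identify the local DAGs. They also note that the pooled distribution can violate the Markov property of every local graph, and they report that their fitted spatial patterns largely vanish when the coordinates are permuted.

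Neither observation shows that the information is gone. We ask whether the pooled distribution still determines the local DAGs, and whether it determines which of them were neighbors.

**Latent heterogeneity and existing methods.** The closest causal results let the graph or its coefficients depend on a latent covariate or pseudotime (Zhou et al., 2022, 2023; see the review by Ni, 2026). Their identification arguments compare distributions conditional on the latent variable. With one observation per cell, those conditional distributions must first be recovered from their mixture. Work on mixtures of DAGs treats finitely many components (Saeed et al., 2020).

Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), but unrestricted ones are not (Teicher, 1960). Bruni and Koch (1985) and Nguyen and Nguyen (2026) study conditions under which infinite location–scale mixtures are identifiable. Kivva et al. (2022) and Chakraborty and Nguyen (2026) recover piecewise-affine or low-dimensional structure observed through additive noise. For systems of equations with random coefficients, the joint law of the coefficients is in general not identified (Hoderlein et al., 2017; Masten, 2018). Here the mean and the covariance both vary along an unknown surface, and the coefficient matrices are sparse. Proposition 1 shows that a smooth, injective parametrization of that surface is not enough.

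**Our contribution.** Theorem 1 shows that a triangle satisfying a rank-five condition reappears in every SpaDAG model with the same pooled distribution, whatever the rest of the tissue contains. No faithfulness assumption or shared causal ordering is needed. Theorem 2 recovers the triangulation when the condition holds on every triangle, under the additional assumptions in the abstract. Proposition 1 shows that rank four is insufficient. Corollary 1 gives a graphical sufficient condition under the SpaDAG prior. For meshes that satisfy it and uniform sampling within triangles, Corollary 2 gives a root-$n$ estimator at almost every parameter value in a bounded model.

Section 2 states the identifiability results, Section 3 treats estimation, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2 Learning spatially varying causal DAGs without coordinates

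### 2.1 The dissociated SpaDAG model

Let $\Omega\subset\mathbb R^2$ be the union of the closed triangles of a finite triangulation $\mathcal T$ with vertices $\xi_1,\dots,\xi_H$. At location $s$, the expression vector $X\in\mathbb R^p$ satisfies

$$
X=\alpha(s)+B(s)X+\epsilon,\qquad \epsilon\sim N(0,D),\qquad D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2),\tag{1}
$$

with every $\sigma_j>0$. The field $\theta(s)=(\alpha(s),B(s))$ is continuous on $\Omega$ and affine on each triangle. The graph $G_K$ of a triangle $K$ contains $k\to j$ when the entry $\beta_{jk}$ of $B$ is not identically zero on $K$. Every $G_K$ is acyclic. We write $P_s$ for the Gaussian law of $X$ at $s$.

A cell comes from a random location $S$, which has an arbitrary Lebesgue density on $\Omega$. We observe only $X$, whose law $\mathbb E\,P_S$ is the *pooled distribution*.

A *competitor* is any model of the same form with the same pooled distribution. It has its own domain, triangulation, field, variances, and location density, all marked by primes. Unless stated otherwise, it need not satisfy any condition below.

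The precision matrix at $s$ is

$$
\Theta(s)=A(s)^\top A(s),\qquad A(s)=D^{-1/2}\{I-B(s)\}.
$$

On a triangle, the derivative of $A$ in direction $\lambda\in\mathbb R^2$ is a constant matrix $\Delta_\lambda$. The corresponding derivative of $\Theta$ is

$$
Q_\lambda(s)=\Delta_\lambda^\top A(s)+A(s)^\top\Delta_\lambda .\tag{2}
$$

### 2.2 Identifiability

We use two conditions on a triangle $K$. The first is the form that Condition 1 of Back and Choi (2026) takes for affine coefficients.

**Condition 1.** *No edge of $G_K$ has a coefficient that is constant on $K$.*

**Condition 2.** *For almost every $s\in K$, $\operatorname{rank}Q_\lambda(s)\ge5$ for all $\lambda\in\mathbb R^2\setminus\{0\}$.*

**Theorem 1.** *Let $\Omega_*$ be the union of the triangles that satisfy Condition 2. Every competitor has the following properties.*

*(a) For every Borel set $E$ of Gaussian laws,*

$$
\Pr(P'_{S'}\in E)\ \ge\ \Pr(P_S\in E,\ S\in\Omega_*).
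$$

*(b) If some triangle of positive probability satisfies both conditions, then $D'=D$, and for every Borel set $E$ of parameter values,*

$$
\Pr\{\theta'(S')\in E\}\ \ge\ \Pr\{\theta(S)\in E,\ S\in\Omega_*\}.
$$

*If also $\Pr(S\in\Omega_*)=1$, then $\theta'(S')$ and $\theta(S)$ have the same law. In that case the local DAGs and their frequencies are identifiable.*

One suitable triangle therefore determines all the error variances, even though we do not know which cells came from it.

The proof starts from acyclicity, which makes $\det\Theta(s)$ constant and hence makes every nonzero $Q_\lambda(s)$ indefinite. This supplies vectors $y$ for which $y^\top\Theta(s)y$ is stationary at a chosen location. We then examine the analytic continuation of the pooled density far along the complex ray $e^{i\pi/4}y$. For suitable $y$, Condition 2 ensures that a Gaussian window on this ray isolates the chosen precision matrix.

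The support of the law of $\theta(S)$ is a polyhedral surface, and it records how the triangles were joined. We say that a model is in *general position* if any six or fewer of its nodal vectors $\theta(\xi_h)$ are affinely independent.

**Theorem 2.** *Suppose the model is in general position, Condition 2 holds on every triangle, and Condition 1 holds on at least one. Suppose the model and a competitor both have almost everywhere positive location densities. Then there is a continuous surjection $\Phi:\Omega'\to\Omega$ such that $\theta'=\theta\circ\Phi$ and $\Phi(S')$ has the law of $S$. If the competitor is also in general position, $\Phi$ is a homeomorphism that maps each triangle of $\mathcal T'$ affinely onto a triangle of $\mathcal T$.*

The pooled distribution thus determines the adjacency of the triangles, the boundary and holes of the tissue, and the sides across which an edge reverses. The positions of the vertices cannot be recovered. Moving them, while transporting the field and the location density, leaves the pooled distribution unchanged.

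### 2.3 Failure at rank four

**Proposition 1.** *Let $p=4$, $\alpha=0$, and $D=I$.*

*(a) There are two one-triangle models with the same pooled distribution and mutually singular laws of $B(S)$. Both satisfy Condition 1, and both have $\operatorname{rank}Q_\lambda(s)=4$ for every $s$ and every $\lambda\ne0$.*

*(b) There are two models on connected domains, with uniform locations and the same pooled distribution, such that the graph $\{1\to4,\ 2\to3\}$ has probability $1/7$ in one and zero in the other. Each satisfies Condition 1 on some triangle.*

Part (a) shows that five is the least number for which Theorem 1 holds. All four models are identifiable when coordinates are observed, by Theorem 1 of Back and Choi (2026).

### 2.4 Identifiability under the SpaDAG prior

Given its indicators and slab variance, the SpaDAG prior draws the active nodal coefficients independently from a Gaussian distribution. We use only that these coefficients have a joint density given the indicators and $D$. Call edges *disjoint* if no two of them share a gene.

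**Corollary 1.** *Suppose two vertices of a triangle each have four disjoint active edges. Then Conditions 1 and 2 hold on that triangle with conditional prior probability one. If the nodal baselines also have a joint density, the model is almost surely in general position.*

The two sets of four edges may overlap or coincide, and any further edges compatible with acyclicity are allowed.

## 3 Estimation from dissociated cells

Suppose now that locations are uniform within each triangle. A *structure* consists of a combinatorial triangulation and a locally acyclic configuration of nodal indicators. Its parameters are the nodal baselines, the active nodal coefficients, the error variances, and the probabilities of the triangles.

Assume known upper bounds on the number of vertices, on the absolute nodal values, and on each $\sigma_j^2$ and $\sigma_j^{-2}$. There are then finitely many structures, each with a compact parameter set.

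**Corollary 2.** *There is an estimator based on $n$ independent dissociated cells with the following property. Suppose every triangle of the true structure satisfies the edge hypothesis of Corollary 1. For almost every value of its parameters, and up to relabeling the mesh vertices, the estimator selects the true structure with probability tending to one and estimates its parameters with error $O_p(n^{-1/2})$.*

The estimator matches finitely many moments and selects the smallest structure that fits.

## 4 Discussion

Under the conditions above, dissociation preserves the local causal graphs and their arrangement at the population level. It does not preserve the location of an individual cell, for which only a conditional distribution is available. The results are compatible with the permutation control of Back and Choi (2026), because their fit treats the permuted coordinates as observed.

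Condition 2 is sufficient, and its constant cannot be lowered, but we do not claim that it is necessary for a given model. It fails on a triangle with at most three edges and on a triangle with two edge-free vertices. Whether generic baselines restore identifiability there remains open. We have not checked the condition on the renal carcinoma data.

The proof uses exact Gaussianity through analytic continuation. Corollary 2 gives no bound on the moment order, the constants, or the computing time, and we report no simulations. Coordinates may therefore remain very valuable at realistic sample sizes.

# Supplementary Material

We use standard facts about semialgebraic sets (Bochnak et al., 1998). Taking closures preserves dimension, taking images does not increase it, and the usual formula for the dimension of fibers holds. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is analytic on a dense open subset.

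We also use repeatedly that a quadratic form vanishing on a subspace of codimension $k$ has rank at most $2k$.

## S1 Pencils of quadratic forms

**Lemma S1.** *Let $Q_\lambda=\lambda_1Q_1+\lambda_2Q_2$ be real symmetric $p\times p$ matrices that are indefinite and of rank at least five for every real $\lambda\ne0$. Put*

$$
Z=\{y:\ y^\top Q_1y=y^\top Q_2y=0,\ \ Q_1y\text{ and }Q_2y\text{ are linearly independent}\}.
$$

*(i) $Z$ is a nonempty manifold of dimension $p-2$.*

*(ii) No nonempty open subset of $Z$ lies in a linear hyperplane.*

*(iii) No nonempty open subset of $Z$ is smoothly foliated by open pieces of linear subspaces of codimension three.*

*Proof.* (i) Finsler's lemma (see Moré, 1993) states that if $Q_1$ is indefinite and $y^\top Q_2y\ge0$ whenever $y^\top Q_1y=0$, then $Q_2+cQ_1$ is positive semidefinite for some real $c$. Applying it to $\pm Q_2$ shows that $Q_2$ takes both signs on the zero cone of $Q_1$. It therefore takes both signs on the dense smooth part of that cone, where $Q_1y\ne0$.

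Since $\operatorname{rank}Q_1\ge3$, this smooth part is connected or has two components exchanged by $y\mapsto-y$. The zeros of $Q_2$ thus separate a connected manifold of dimension $p-1$, so they have dimension at least $p-2$. The vectors with $Q_1y,Q_2y$ dependent form $\bigcup_{\lambda\ne0}\ker Q_\lambda$, which has dimension at most $p-4$. Hence $Z$ is nonempty, and the implicit function theorem gives (i).

(ii) Otherwise the restrictions of the two forms to the hyperplane vanish on a common hypersurface, so they are not coprime. They are then linearly dependent or share a linear factor. In either case some $Q_\lambda$ with $\lambda\neq0$ vanishes on a subspace of codimension at most two, which is impossible.

(iii) Suppose there is such a foliation. Take a curve transverse to the leaves, and let $L(\tau)$ be the subspace containing the leaf at time $\tau$. Every $Q_\lambda$ vanishes on $L(\tau)$.

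Write $L(\tau)$ as the graph of a linear map $F(\tau)$ from $L=L(0)$ to a three-dimensional complement. Transversality gives $\dot F=F'(0)\ne0$. Differentiating the vanishing of $Q_\lambda$ gives

$$
y^\top Q_\lambda\dot Fz=-z^\top Q_\lambda\dot Fy\qquad(y,z\in L).
$$

Thus $\omega_\lambda(\dot Fy,\dot Fz)=y^\top Q_\lambda\dot Fz$ is a well-defined skew form on $W=\operatorname{im}\dot F$, linear in $\lambda$. Its radical consists of the $w\in W$ that are $Q_\lambda$-orthogonal to $L$.

If $\dim W\ge2$ and $\omega_\lambda=0$ for some $\lambda\neq0$, then $Q_\lambda L\subseteq(L+W)^\perp$ has dimension at most one. This gives $\operatorname{rank}Q_\lambda\le4$. Such a $\lambda$ always exists when $\dim W=2$, because the skew forms on a plane form a one-dimensional space. Two cases remain.

- If $W=\mathbb Rw$, every $\omega_\lambda$ is zero. Choose $\lambda\ne0$ with $w^\top Q_\lambda w=0$.
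- If $\dim W=3$ and $\omega_\lambda\neq0$ for all $\lambda\ne0$, write $\omega_\lambda=\det(w_\lambda,\cdot,\cdot)$, with $w_\lambda$ linear in $\lambda$. The cubic form $w_\lambda^\top Q_\lambda w_\lambda$ has a real zero $\lambda\ne0$. Put $w=w_\lambda\ne0$.

In both cases $Q_\lambda$ vanishes on $L+\mathbb Rw$, which has codimension two. This is a contradiction. ∎

## S2 Separating vectors

Fix a competitor and a triangle $K$ of the true model that satisfies Condition 2. Extend $A$ affinely from $K$ to $\mathbb R^2$; in Sections S2 and S3, $\Theta(s)$ refers to this extension. Let $K_0$ be the interior of the set of $s\in K$ at which the rank bound holds. That set is semialgebraic and has full measure in $K$, so $K_0$ has full measure too.

Acyclicity makes $\det\Theta(s)$ constant, so $\operatorname{tr}\{\Theta(s)^{-1}Q_\lambda(s)\}=0$. A nonzero symmetric matrix with this property is indefinite. Lemma S1 therefore applies at each $s\in K_0$, and we call the resulting manifold $Z(s)$. By (2),

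$$
\operatorname{rank}\Delta_\lambda\ge3\qquad(\lambda\ne0).\tag{S1}
$$

Let $Y$ be the set of $y$ for which $\Delta_1y$ and $\Delta_2y$ are independent. For $y\in Y$, the convex quadratic $s\mapsto\|A(s)y\|^2$ has a unique minimizer $\hat s(y)\in\mathbb R^2$ and a minimum value $e(y)$. Both are rational functions without poles on $Y$, and

$$
\|A(s)y\|^2=e(y)+\|\Delta_{s-\hat s(y)}\,y\|^2.\tag{S2}
$$

We have $\hat s(y)=s$ exactly when $y^\top Q_1(s)y=y^\top Q_2(s)y=0$. Implicit differentiation shows that $d\hat s$ has rank two at such a $y$ exactly when $Q_1(s)y$ and $Q_2(s)y$ are independent.

Let $Y_0$ be the open set of $y\in Y$ at which $d\hat s$ has rank two and $\hat s(y)\in K_0$. Its fiber over $s\in K_0$ is $Z(s)\cap Y$. Call $y\in Y_0$ *separating* if $\Theta(\hat s(y))$ is the only precision matrix $\tilde\Theta$, among those occurring anywhere in either model, that satisfies $\tilde\Theta y=\Theta(\hat s(y))y$.

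**Lemma S2.** *The map $\hat s:Y_0\to K_0$ is onto. The vectors in $Y_0$ that are not separating form a semialgebraic set of dimension less than $p$.*

*Proof.* Suppose $Z(s)\cap Y$ is empty. By (S1), $\Delta_1y\ne0$ on a nonempty open part of $Z(s)$. There $\Delta_2y=c(y)\Delta_1y$ for a smooth function $c$. Each level set of $c$ lies in $\ker(\Delta_2-c\Delta_1)$, which has codimension at least three. So $c$ is not locally constant, and near a point where $dc\ne0$ its level sets contradict Lemma S1(iii). Hence $\hat s$ is onto.

The non-separating vectors form a semialgebraic set. Suppose it has dimension $p$. Then there are a triangle of one of the models, with precision $\tilde\Theta=\tilde A^\top\tilde A$, an open set $O\subseteq Y_0$, and an analytic map $u:O\to\mathbb R^2$ such that

$$
M(y)=\Theta(\hat s(y))-\tilde\Theta(u(y))\ne0,\qquad M(y)y=0\qquad(y\in O).
$$

Shrink $O$ so that $M$, $du$, and $d(\hat s,u)$ have constant rank. Let $r\in\{2,3,4\}$ be the rank of $d(\hat s,u)$. Each fiber of $(\hat s,u)$ has codimension $r$ and lies in the kernel of $M$, which is constant on that fiber.

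*Case $r=2$.* A fiber is an open subset of some $Z(s)$ inside the proper subspace $\ker M$. This contradicts Lemma S1(ii).

*Case $r=3$.* Since $\operatorname{rank}du\le2$, there is a curve in $O$ along which $u$ is constant and $\hat s$ has initial velocity $\lambda\ne0$. The rank of $M$ is constant, so each $k\in\ker M$ extends to a smooth kernel vector along the curve. Differentiating $Mk=0$ and multiplying by $k^\top$ gives $k^\top Q_\lambda k=0$.

Therefore $5\le\operatorname{rank}Q_\lambda\le2\operatorname{rank}M$, and $\operatorname{rank}M\ge3$. The fibers of $(\hat s,u)$ are then open pieces of subspaces of codimension three. They foliate an open subset of $Z(s)$, contrary to Lemma S1(iii).

*Case $r=4$.* Differentiate $y^\top M(y)y=0$. Use $M(y)y=0$, the stationarity of $\hat s(y)$, and the surjectivity of $du$. It follows that $u(y)$ is a stationary point of the convex function $v\mapsto\|\tilde A(v)y\|^2$, where $\tilde A$ is extended affinely. Hence

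$$
e(y)=\min_{v\in\mathbb R^2}\|\tilde A(v)y\|^2\qquad(y\in O).
$$

Both sides are rational outside a proper algebraic set, so they agree on a dense subset of $\mathbb R^p$. By continuity,

$$
e(z)\le\|\tilde A(v)z\|^2\qquad(z\in Y,\ v\in\mathbb R^2).\tag{S3}
$$

Fix $v\in u(O)$ and put $M_s=\Theta(s)-\tilde\Theta(v)$ for $s\in\mathbb R^2$. Since $r=4$, the kernel of $M_s$ meets $Y$ for all $s$ in a nonempty open set. On the Zariski-open set where $M_s$ has maximal rank, the orthogonal projection onto its kernel is rational in $s$. Applying this projection to a suitable fixed vector gives a rational function $y(s)\in\ker M_s$ that lies in $Y$ for a dense open set of $s\in\mathbb R^2$.

For such $s$, differentiating $M_sy(s)=0$ gives $y(s)^\top Q_\lambda(s)y(s)=0$ for all $\lambda$. Thus $\hat s(y(s))=s$. Take $h\in\ker d\hat s(y(s))$ and put $z=y(s)+\varepsilon h$. By (S2) and (S3),

$$
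\varepsilon^2h^\top M_sh=z^\top M_sz\le\|A(s)z\|^2-e(z)=\|\Delta_{s-\hat s(z)}\,z\|^2=O(\varepsilon^4).
$$

So $M_s$ is negative semidefinite on a subspace of codimension at most two. It has at most two positive eigenvalues for a dense set of $s$, and hence for all $s$. However, $\tau^{-2}M_{\tau\lambda}\to\Delta_\lambda^\top\Delta_\lambda$ as $\tau\to\infty$. By (S1), the limit has at least three positive eigenvalues when $\lambda\neq0$. This is a contradiction. ∎

## S3 Proof of Theorem 1

The transform in Step 2 is a Gaussian-window, or FBI, transform (Martinez, 2002). Separation plays the role of the Bolker condition in integral geometry (Guillemin and Sternberg, 1977). No theorem from either theory is needed.

Write a Gaussian density as $c(b,\Theta)\exp(b^\top x-\tfrac12x^\top\Theta x)$, with $c>0$. Let $\mu$ and $\mu'$ be the laws of $(b,\Theta)$ in the two models, and put $\nu=c\cdot(\mu-\mu')$. This signed measure has compact support, and

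$$
\int\exp(b^\top x-\tfrac12x^\top\Theta x)\,d\nu=0\tag{S4}
$$

for real $x$. The left side is entire, so (S4) holds on $\mathbb C^p$. Fix a triangle $K$ that satisfies Condition 2.

**Step 1: the local form of $\nu$.** For fixed variances and a fixed ordering, the map from coefficients to precision is an analytic embedding, by the Cholesky factorization. So on any triangle $\tilde K$ of either model, $\tilde\Theta$ is either an embedding or has an image of dimension at most one. On $K$, the map $\Theta$ is an embedding by (S1).

For each $\tilde K$, consider the compact semialgebraic set $\{s\in K:\Theta(s)\in\tilde\Theta(\tilde K)\}$. Discard its boundary, and discard the points $s$ with $\Theta(s)\in\tilde\Theta(\partial\tilde K)$. This removes a null set.

Every remaining point of $K_0$ has a disc $U\subseteq K_0$ around it with the following property. For each $\tilde K$, either $\Theta(U)$ misses $\tilde\Theta(\tilde K)$, or $\tilde\Theta^{-1}\circ\Theta$ is an analytic diffeomorphism from $U$ onto an open subset of the interior of $\tilde K$. In particular, the locations in the two models whose precision lies outside $\Theta(U)$ form a compact set.

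Both location laws have densities. The restriction of $\nu$ to $\{\Theta\in\Theta(U)\}$ is therefore a sum, over $l=1,\dots,m$, of the images of $g_l(s)\,ds$ under

$$
s\mapsto(b_l(s),\Theta(s)),
$$

where $g_l$ is integrable and $b_l$ is analytic. After merging terms, no two of the $b_l$ are identical.

Let $N$ be the closure of the set of non-separating vectors. By Lemma S2, for almost every $s_0\in U$ the set $N\cap Z(s_0)\cap Y$ has dimension at most $p-3$. For almost every $s_0$ the vectors $b_l(s_0)$ are also distinct. Fix such an $s_0$. By Lemma S1(ii), there is $y_0\in(Z(s_0)\cap Y)\setminus N$ for which the numbers $b_l(s_0)^\top y_0$ are distinct.

Since $\hat s$ is a submersion, we may shrink $U$ around $s_0$ and relabel so that the $b_l$ are Lipschitz and every $s_1\in U$ equals $\hat s(y)$ for a separating $y$ with

$$
b_1(s_1)^\top y>\dots>b_m(s_1)^\top y.\tag{S5}
$$

**Step 2: localization.** Fix such $s_1$ and $y$, and put $\Theta_1=\Theta(s_1)$ and $\zeta=e^{i\pi/4}$. In (S4), take $x=\zeta(ty+z)$ with $t>0$ and $z\in\mathbb R^p$. Multiply by

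$$
\exp\{\tfrac i2t^2y^\top\Theta_1y+it\,z^\top\Theta_1y-\tfrac12\|z\|^2\}
$$

and integrate over $z$. Fubini's theorem applies, because the modulus of the integrand is a Gaussian in $z$ times the exponential of a linear function with bounded coefficients. With $R=\Theta-\Theta_1$, we obtain $\int k_t\,d\nu=0$, where

$$
\begin{aligned}
k_t(b,\Theta)=\det(I+i\Theta)^{-1/2}\exp\Big\{&\zeta t\,b^\top y-\tfrac i2t^2y^\top Ry\\
&+\tfrac12(\zeta b-itRy)^\top(I+i\Theta)^{-1}(\zeta b-itRy)\Big\}.
\end{aligned}
$$

The real part of $(I+i\Theta)^{-1}$ is $(I+\Theta^2)^{-1}$, which is uniformly positive definite on the support of $\nu$. Hence, for constants $C,\delta>0$ that may change from line to line,

$$
|k_t(b,\Theta)|\le C\exp\{t\,b^\top y/\sqrt2-\delta t^2\|Ry\|^2\}.\tag{S6}
$$

Separation and compactness bound $\|Ry\|$ away from zero where $\Theta\notin\Theta(U)$. That part of the integral is $O(e^{-\delta t^2})$.

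On $U$ we have $\|\{\Theta(s)-\Theta_1\}y\|\ge\delta\|s-s_1\|$. Near $s_1$ this holds because the linear map $J:v\mapsto Q_v(s_1)y$ is injective. Away from $s_1$ it follows from separation. Combining this with (S6) and the Lipschitz bound gives

$$
|k_t(b_l(s),\Theta(s))|\le C\exp\{t\,b_l(s_1)^\top y/\sqrt2-\delta t^2\|s-s_1\|^2\}.\tag{S7}
$$

**Step 3: the densities vanish.** Suppose $g_1,\dots,g_{l-1}$ vanish almost everywhere on $U$, and let $s_1$ be a Lebesgue point of $g_l$. Multiply $\int k_t\,d\nu=0$ by $t^2\exp\{-\zeta t\,b_l(s_1)^\top y\}$ and let $t\to\infty$. The part outside $\Theta(U)$ tends to zero. So do the terms with index greater than $l$, by (S5) and (S7).

In term $l$, substitute $s=s_1+v/t$. Then $tRy\to Jv$, and (S2) gives $t^2y^\top Ry=\|\Delta_vy\|^2$. The quantity $t\{b_l(s)-b_l(s_1)\}^\top y$ converges to a linear function of $v$. The Lebesgue-point property gives

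$$
t^2\int_Ue^{-\delta t^2\|s-s_1\|^2}\,|g_l(s)-g_l(s_1)|\,ds\to0.
$$

By (S7) and dominated convergence, we obtain

$$
0=g_l(s_1)\,C_0\int_{\mathbb R^2}\exp(a^\top v-\tfrac12v^\top\Lambda v)\,dv.
$$

Here $C_0\ne0$, $a\in\mathbb C^2$, and $\Lambda$ is complex symmetric with positive definite real part $J^\top(I+\Theta_1^2)^{-1}J$. The integral equals $2\pi\det(\Lambda)^{-1/2}\exp(\tfrac12a^\top\Lambda^{-1}a)$, which is nonzero. Thus $g_l(s_1)=0$. By induction, every $g_l$ vanishes almost everywhere on $U$.

It follows that $\mu=\mu'$ on $\{\Theta\in\Theta(U)\}$. Countably many such discs cover almost all of $\Omega_*$. The two mixing laws therefore agree on a Borel set that contains $P_s$ for almost every $s\in\Omega_*$. This proves (a).

**Step 4: from Gaussian laws to causal parameters.** Let $K$ have positive probability and satisfy both conditions. By (a), some competitor triangle $K'$ has $\Theta(s)\in\Theta'(K')$ for a set of $s\in K$ of positive area. Let $k$ be a sink of $G'_{K'}$. On that set,

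$$
\frac1{\sigma_k'^2}=\Theta_{kk}(s)=\frac1{\sigma_k^2}+\sum_j\frac{\beta_{jk}(s)^2}{\sigma_j^2}.
$$

This polynomial identity extends to all $s$. Its quadratic part shows that each $\beta_{jk}$ is constant, and hence zero by Condition 1. So $k$ is a sink in both graphs and $\sigma_k'=\sigma_k$. Marginalizing out $X_k$ and repeating gives $D'=D$.

The covariance of an acyclic linear Gaussian model with equal error variances determines its coefficient matrix, without faithfulness (Peters and Bühlmann, 2014; Chen et al., 2019, Theorem 1). Apply this after dividing each $X_j$ by $\sigma_j$. Given $D$, a Gaussian law determines $B$, and its mean then determines $\alpha$. The inequality in (b) now follows from (a). If $\Pr(S\in\Omega_*)=1$, both sides are probability measures, so they are equal. ∎

## S4 Proof of Theorem 2

By Theorem 1(b), $\theta(S)$ and $\theta'(S')$ have the same law. Comparing supports gives $\theta(\Omega)=\theta'(\Omega')$. Each value of $\theta$ is a convex combination of at most three nodal vectors, so general position makes $\theta$ injective. Since $\Omega$ is compact, $\Phi=\theta^{-1}\circ\theta'$ is continuous, and it has the required properties.

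Suppose the competitor is also in general position. Then $\Phi$ is a homeomorphism. In each model, the images of the triangles are nondegenerate and lie in distinct affine planes. These are exactly the planes that meet the common image in a two-dimensional set. Each image triangle is the closure of the relative interior of that intersection. The two models therefore have the same image triangles, and $\Phi$ maps triangles affinely onto triangles. ∎

## S5 Proof of Proposition 1

In both parts, $(X_1,X_2)$ is standard Gaussian and

$$
\binom{X_3}{X_4}=C(s)\binom{X_1}{X_2}+\binom{\epsilon_3}{\epsilon_4},\qquad
C=\begin{pmatrix}\beta_{31}&\beta_{32}\\ \beta_{41}&\beta_{42}\end{pmatrix}.
$$

It suffices that $C(S)x$ and $C'(S')x$ have the same law for every $x\in\mathbb R^2$. Both constructions come from the ultrahyperbolic equation (John, 1938), and the first is an instance of Ásgeirsson's mean value identity for that equation.

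(a) Let $S$ and $S'$ be uniform on the unit disc, contained in one triangle. Put

$$
C(s)=\begin{pmatrix}s_1&-s_2\\ s_2&s_1\end{pmatrix},\qquad
C'(s)=\begin{pmatrix}s_1&s_2\\ s_2&-s_1\end{pmatrix}.
$$

Both $C(S)x$ and $C'(S')x$ are uniform on the disc of radius $\|x\|$. Yet $\det C(S)>0>\det C'(S')$ almost surely. Every edge coefficient is nonconstant. For $y=(x,z)\in\mathbb R^2\times\mathbb R^2$,

$$
y^\top Q_\lambda(s)y=-2\{z-C(s)x\}^\top C(\lambda)x.
$$

This form has rank four because $C(\lambda)$ is invertible for $\lambda\ne0$. The same holds for $C'$.

(b) Let $(\beta_{31},\beta_{32})$ depend only on $s_1$, with values

$$
(0,0),\ (0,1),\ (1,1),\ (1,0)\qquad\text{at }s_1=0,1,2,3.
$$

Let $(\beta_{41},\beta_{42})$ depend only on $s_2$, with values

$$
(1,0),\ (0,0),\ (0,1),\ (1,1)\qquad\text{at }s_2=0,1,2,3.
$$

Extend both with period four and interpolate linearly. Write $\langle i,j\rangle$ for the square $[i,i+1]\times[j,j+1]$, split into two triangles. The two domains are staircases of seven squares:

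- Both contain $\langle0,1\rangle$, $\langle1,2\rangle$, and $\langle2,3\rangle$.
- $\Omega$ also contains $\langle0,0\rangle$, $\langle1,1\rangle$, $\langle2,2\rangle$, and $\langle3,3\rangle$.
- $\Omega'$ also contains $\langle-1,1\rangle$, $\langle0,2\rangle$, $\langle1,3\rangle$, and $\langle2,4\rangle$.

Each square maps uniformly onto a two-dimensional face of $[0,1]^4$. The squares particular to $\Omega$ give the faces with $(\beta_{31},\beta_{42})\in\{(0,0),(1,1)\}$ or $(\beta_{32},\beta_{41})\in\{(0,1),(1,0)\}$. Those particular to $\Omega'$ give the faces with these two sets of values exchanged. Hence, in the sense of distributions,

$$
\operatorname{law}C(S)-\operatorname{law}C(S')=\tfrac17(\partial_{31}\partial_{42}-\partial_{32}\partial_{41})\mathbf 1_{[0,1]^4}.
$$

The Fourier transform of the right side at a $2\times2$ matrix $T$ is a multiple of $\det T$. It vanishes at every $T=\eta x^\top$, so $C(S)x$ and $C(S')x$ have the same characteristic function.

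The graph $\{1\to4,\ 2\to3\}$ occurs only on the square $\langle0,0\rangle$. Condition 1 holds on the shared square $\langle0,1\rangle$. ∎

## S6 Proofs of the corollaries

*Proof of Corollary 1.* An edge coefficient is constant on the triangle only if its three nodal values agree. At least one of these values is active, so this event has probability zero. This gives Condition 1.

For Condition 2, fix $D$. Let $B_1,B_2$ be the nodal matrices at the two specified vertices and $B_3$ the third. Use coordinates in which

$$
B(s)=B_3+s_1(B_1-B_3)+s_2(B_2-B_3).
$$

Allow $s$ and the active coefficients to be complex. The set on which $\operatorname{rank}Q_\lambda(s)\le4$ for some complex $\lambda\ne0$ is algebraic, because projection along the projective line is Zariski closed. If this set is proper, its real points form a null set, and Fubini's theorem gives Condition 2 almost surely. It therefore suffices to exhibit one point outside it.

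Take $s=0$ and $B_3=0$. Give $B_2$ the value one on its four disjoint edges, give $B_1$ values $a\in\mathbb C^4$ on its four disjoint edges, and set all other coefficients to zero. Then

$$
Q_\lambda=-\lambda_1T_1(a)-\lambda_2T_2,\qquad T_h=D^{-1}B_h+B_h^\top D^{-1}.
$$

The rank of $T_2$ is eight, and the rank of $T_1(a)$ is twice the number of nonzero entries of $a$. The algebraic cone

$$
\{(a,z)\in\mathbb C^5:\operatorname{rank}(T_1(a)+zT_2)\le4\}
$$

meets the hyperplane $z=0$ in dimension two, so it has dimension at most three. Its projection therefore misses some $a\in\mathbb C^4$. For that $a$, every $Q_\lambda$ with $\lambda\ne0$ has rank at least five.

Finally, the edge hypothesis forces $p\ge8$. Any six or fewer baseline vectors with a joint density are then almost surely affinely independent. ∎

*Proof of Corollary 2.* On an acyclic triangle, $(I-B)^{-1}$ is polynomial in $B$. So for each structure, every pooled moment is polynomial in the parameters. Apply Hilbert's basis theorem to the moment differences for each pair of structures. It gives an order $\ell$ such that equality of the moments up to order $\ell$ implies equality of all moments. The pooled laws are sub-Gaussian, so this implies equality of the laws.

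Let $\hat m$ be the vector of empirical moments up to order $\ell$. Retain the structures that can match $\hat m$ to within $n^{-1/4}$. Among them, minimize first the number of triangles, then the number of vertices, and then the number of active indicators. In the selected structure, choose parameters whose moments are nearest to $\hat m$. If no structure is retained, return an arbitrary value.

The error of $\hat m$ is $O_p(n^{-1/2})$. By compactness, with probability tending to one, the retained structures are exactly those that can produce the true pooled law.

For almost every true parameter, all triangle probabilities are positive and the conclusions of Corollary 1 hold. By Theorem 1, every exact fit has the true law of $\theta(S)$. This law is a mixture of uniform laws on triangles in distinct planes, and an exact fit needs at least one triangle for each plane. If it has no more, its image triangles and their probabilities are the true ones.

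The vertices of such a fit map onto the true nodal vectors. If their number is minimal, the map is a bijection and the triangulations are isomorphic. Minimizing the number of active indicators then gives the true indicators. The selected structure is thus correct, and its exact fits are the finitely many relabelings of the true parameter.

The polynomial moment map of the true structure consequently has a finite fiber through almost every parameter. By the constant rank theorem, its Jacobian has full column rank somewhere, and hence almost everywhere. At such a parameter the map has a Lipschitz local inverse on its image. Compactness gives consistency up to relabeling, and the local inverse gives the rate $O_p(n^{-1/2})$. ∎

## References

Back, K. and Choi, J. (2026). Bayesian learning of spatially heterogeneous causal structure in spatial transcriptomics. arXiv:2611.33094.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

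Bruni, C. and Koch, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. *Annals of Probability* 13.

Chakraborty, S. and Nguyen, X. (2026). Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236.

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106.

Guillemin, V. and Sternberg, S. (1977). *Geometric Asymptotics*. American Mathematical Society.

Hoderlein, S., Holzmann, H. and Meister, A. (2017). The triangular model with random coefficients. *Journal of Econometrics* 201.

John, F. (1938). The ultrahyperbolic differential equation with four independent variables. *Duke Mathematical Journal* 4.

Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.

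Martinez, A. (2002). *An Introduction to Semiclassical and Microlocal Analysis*. Springer.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies* 85.

Moré, J. J. (1993). Generalizations of the trust region problem. *Optimization Methods and Software* 2.

Nguyen, N. N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

Ni, Y. (2026). Causal discovery beyond conditional independence: identifiability, algorithms, and statistical inference for directed acyclic and cyclic graphs. arXiv:2610.23543.

Nitzan, M., Karaiskos, N., Friedman, N. and Rajewsky, N. (2019). Gene expression cartography. *Nature* 576.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.

Saeed, B., Panigrahi, S. and Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*.

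Teicher, H. (1960). On the mixture of distributions. *Annals of Mathematical Statistics* 31.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics* 39.

Zhou, F., He, K. and Ni, Y. (2022). Causal discovery with heterogeneous observational data. *UAI*. arXiv:2201.12392.

Zhou, F., He, K. and Ni, Y. (2023). Individualized causal discovery with latent trajectory embedded Bayesian networks. *Biometrics* 79.
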